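# Product-form Petri nets: steady states and the time to reach them

Claude

*Autonomous unpublished manuscript*

**Abstract.** A product form describes the steady state of a stochastic Petri net, but it says neither whether this state exists nor when it is reached. We answer both questions for nets whose constant firing rates satisfy the balance equations on bags. This covers all $\mathsf\Pi^2$-nets (weakly reversible nets of deficiency zero), bounded or not, live or not. Our main result is that the relaxation time of an ergodic net is within a constant factor of the steady-state variance of its marking. The factor depends on the net and on the range of the rates, but not on the initial marking. For a fixed net with fixed rates, the mixing time is at most quadratic in the number of initial tokens, and at most linear if the rates are generic. The proofs rest on the fact that the reachability sets of a weakly reversible net are convex up to a bounded error. We also show that: (1) an explicit criterion separates the ergodic, null recurrent and transient cases; (2) for rational rates, this criterion and the exact normalising constant can be evaluated in exponential space; (3) ergodicity becomes undecidable once one transition and its reverse may be added to a $\mathsf\Pi^2$-net.

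**Keywords:** Petri nets, product form, ergodicity, mixing time, normalising constant.

## 1 Introduction

**Steady states and how long they take.** Performance figures for a Markovian model are usually read off its steady-state distribution. To rely on such a figure, one must know that the distribution exists, be able to compute it, and know that the system approaches it within the time of interest. The last point can fail badly. A system with $n$ tokens may be *metastable*: it may stay far from its steady state for a time exponential in $n$. A formula for the steady state does not by itself exclude this.

**Product-form Petri nets.** The classical models with such a formula are open and closed queuing networks [15, 11]. Haddad, Moreaux, Sereno and Silva [14] extended it to $\mathsf\Pi^2$-nets, which allow synchronisation and shared resources. Mairesse and Nguyen [21] identified these as the weakly reversible nets of deficiency zero. Their invariant measure is simple, but the set that carries it is not: coverability is EXPSPACE-complete for them [13].

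Algorithms have therefore been developed for layered subclasses, first closed $\mathsf\Pi^3$-nets [13] and then the open $\mathsf\Pi^3$-nets of Bouyer, Haddad and Jugé [3]. For live nets of the latter class, these authors describe the reachability set, decide ergodicity in polynomial time, and compute the normalising constant in pseudo-polynomial time. Each of these results uses the layers. We know of no counterpart for general $\mathsf\Pi^2$-nets, and of no bound on the convergence time even for $\mathsf\Pi^3$-nets.

**Convergence rates.** Rates of convergence are known when the state space is explicit. Ergodic Jackson networks converge exponentially fast [8], and the spectral gap of the homogeneous zero-range process has been determined [24]. Uniform walks on the lattice points of convex sets, including walks on contingency tables of fixed format, have bounds of order the squared diameter [4, 5, 27]; see [29] for lower bounds. With mass-action kinetics in place of constant rates, exponential convergence holds under additional hypotheses [1]. It can fail even for balanced networks [18], because the process is slowed down near the boundary [7].

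**Our contributions.** We treat all nets with constant, balanced rates, with no assumption of liveness, boundedness, layering or time-reversibility.

- The reachability sets of a weakly reversible net are convex up to an error that depends only on the net (Theorem 5). This replaces the explicit description available for $\mathsf\Pi^3$-nets.
- Our main result (Theorem 12) is that, in the ergodic case, the relaxation time is comparable to the steady-state variance of the marking. The comparison is uniform over all initial markings and over rates in a compact range. For fixed rates we also bound the mixing time (Theorem 14). It is $O(n^2)$ from a marking with $n$ tokens, and $O(n)$ for generic rates. For finite reachability sets we determine its worst-case value up to a constant factor. Thus a product-form net is never metastable.
- We classify nets as ergodic, null recurrent or transient (Theorem 8), and give a finite formula for the normalising constant (Theorem 9). For rational rates both can be evaluated in exponential space. Ergodicity and recurrence of $\mathsf\Pi^2$-nets are EXPSPACE-complete.
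- Ergodicity, recurrence and the comparison of a steady-state probability with a threshold are undecidable for weakly reversible nets of deficiency at most one (Theorem 16).

The constants in Theorems 5, 12 and 14 depend on the net, and we do not bound them in terms of its size. These theorems describe how a given model scales with its population and, for Theorem 12, with its load.

Section 2 fixes the model. Section 3 studies reachability sets, Section 4 studies the Markov chain, and Section 5 gives the lower bounds. Full proofs are in the appendix.

## 2 Product-form Petri nets

**Notations.** For $x\in\mathbb R^P$, we write $\|x\|=\sum_p|x(p)|$, and $|x|$ for the Euclidean norm. Distances refer to $\|\cdot\|$ unless stated otherwise. For $\mu\in\mathbb R_{>0}^P$, we let $\mu^x=\prod_p\mu_p^{x(p)}$. Vectors are also written as formal sums of places.

A *Petri net* $\mathcal N=(P,T,W^-,W^+)$ has $d=|P|$ places. Each transition $t$ has an input bag $W^-(t)\in\mathbb N^P$, an output bag $W^+(t)\in\mathbb N^P$, and a non-zero effect $W(t)=W^+(t)-W^-(t)$. It can fire from a marking $m\ge W^-(t)$, which we write $m\xrightarrow{t}m+W(t)$. The set of markings reachable from $m_0$ is $\mathcal R(m_0)$, or simply $\mathcal R$.

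The *bag graph* has the bags as vertices and an edge from $W^-(t)$ to $W^+(t)$ for each $t$. The net is *weakly reversible* if each component of this graph is strongly connected. Its *deficiency* is the number of bags, minus the number of components, minus the rank of $W$. This number is non-negative. A *$\mathsf\Pi^2$-net* is a weakly reversible net of deficiency zero [14, 21].

Given rates $\lambda:T\to\mathbb R_{>0}$, each enabled transition $t$ fires at the constant rate $\lambda(t)$. This defines a continuous-time Markov chain with generator $Q$ and semigroup $H_s=e^{sQ}$. We call it *ergodic* if it is positive recurrent.

**Definition 1 (Product-form net).** The pair $(\mathcal N,\lambda)$ is a *product-form net* if there is $\mu\in\mathbb R_{>0}^P$ such that, for every bag $b$,
$$\sum_{t:\,W^-(t)=b}\lambda(t)\,\mu^{W^-(t)}=\sum_{t:\,W^+(t)=b}\lambda(t)\,\mu^{W^-(t)}.\tag{1}$$

Equation (1) makes $v(m)=\mu^m$ an invariant measure on $\mathbb N^P$ [17, 21]. The converse also holds, because the functions $m\mapsto\mathbf 1_{m\ge b}$ are linearly independent. So the definition captures exactly the geometric product forms that do not depend on the initial marking. A $\mathsf\Pi^2$-net satisfies it for all rates [14, 21].

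By (1), the bag graph carries a positive circulation. Hence a product-form net is weakly reversible, and its chain is irreducible on $\mathcal R$. The chain is ergodic exactly when the *normalising constant* $Z=\sum_{m\in\mathcal R}\mu^m$ is finite. The steady-state distribution is then $\pi=v/Z$.

**Example 2.** The following $\mathsf\Pi^2$-net, taken from [21], is not a $\mathsf\Pi^3$-net:
$$2p\xrightarrow{\ t_1\ }p+q+r\xrightarrow{\ t_2\ }2q\xrightarrow{\ t_3\ }2p .$$
With rates $\lambda_1,\lambda_2,\lambda_3$, one may take $\mu_p=\lambda_1^{-1/2}$, $\mu_q=\lambda_3^{-1/2}$ and $\mu_r=\sqrt{\lambda_1\lambda_3}/\lambda_2$.

For functions on $\mathcal R$, let $\langle f,g\rangle=\sum_m v(m)f(m)g(m)$. The *Dirichlet form* is
$$\mathcal E(g)=\frac12\sum_{m\xrightarrow{t}m'}v(m)\,\lambda(t)\,\bigl(g(m')-g(m)\bigr)^2 .$$
The operator $Q$ is bounded on $L^2(v)$, but it need not be self-adjoint. The second part of the next lemma compensates for this. It is the usual sector condition for chains made of bounded cycles; see for instance [22].

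**Lemma 3.** Let $(\mathcal N,\lambda)$ be a product-form net with rates in $[1/\kappa,\kappa]$.

1. Each $\mu^{W(t)}$ is a rational function of the rates. One can choose $\mu$ so that $\|\log\mu\|$ is bounded in terms of $\mathcal N$ and $\kappa$.
2. For $f,g\in L^2(v)$, we have $\langle g,Qg\rangle=-\mathcal E(g)$ and $|\langle f,Qg\rangle|\le2|T|\sqrt{\mathcal E(f)\mathcal E(g)}$.

## 3 Qualitative analysis

In this section $\mathcal N$ is any weakly reversible net. Reachability is then an equivalence relation $\sim$. It is a *congruence*: $m\sim m'$ implies $m+x\sim m'+x$ for all $x\in\mathbb N^P$.

### 3.1 Convexity of reachability sets

Eilenberg and Schützenberger [6] proved that every congruence on $\mathbb N^P$ is a semilinear subset of $\mathbb N^P\times\mathbb N^P$. We observe that the period vectors of this set can be applied independently of one another.

**Lemma 4 (Exchanges).** There are a constant $K$ and a finite set $\mathcal U\subseteq\mathbb N^P\times\mathbb N^P$ with the following property. Whenever $m\sim m'$, one can write
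$$m=a+\sum_{i=1}^k n_iu_i,\qquad m'=a'+\sum_{i=1}^k n_iu_i',$$
with $k,\|a\|,\|a'\|\le K$, $(u_i,u_i')\in\mathcal U$ and $n_i\ge1$, in such a way that
$$m+\sum_i j_i(u_i'-u_i)\in\mathcal R(m)\qquad\text{for all integers }0\le j_i\le n_i .$$
Raising one $j_i$ by one takes at most $K$ firings. So does passing from the marking with all $j_i=n_i$ to $m'$.

We fix $\mathcal U$ from now on and call the vectors $u'-u$, for $(u,u')\in\mathcal U$, the *moves*. Each move is an integer combination of effects. Raising all the $j_i$ in proportion gives the following result.

**Theorem 5.** For every weakly reversible net there is a constant $K$ such that, for every reachability set $\mathcal R$:

1. any $m,m'\in\mathcal R$ are joined by a firing sequence of length at most $K\|m-m'\|$ that stays within distance $K$ of the segment $[m,m']$;
2. every point of the convex hull of $\mathcal R$ is within distance $K$ of $\mathcal R$.

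The linear bound on the length is due to Leroux [20], with an explicit constant. What we need in addition is the location of the path.

### 3.2 Periods

A *period* of $\mathcal R=\mathcal R(m_0)$ is a vector $f\in\mathbb N^P$ with $m_0+f\in\mathcal R$. Let $\mathcal M$ be the set of periods. For each inclusion-minimal support of a non-zero period, choose a period of least norm with that support. These *extreme periods* form a set $\mathcal F$ with fewer than $2^d$ elements. The following facts are classical [6, 19].

**Proposition 6.**

1. $\mathcal R+\mathcal M\subseteq\mathcal R$. If $m,m'\in\mathcal R$ and $m\le m'$, then $m'-m\in\mathcal M$.
2. $\mathcal M$ is closed under addition. If $f,g\in\mathcal M$ and $f\le g$, then $g-f\in\mathcal M$.
3. Every $m\in\mathcal R$ equals $a+\sum_{f\in\mathcal F}\alpha_ff$, where $a$ is one of the finitely many minimal elements of $\mathcal R$ and the $\alpha_f$ are non-negative rationals.

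**Example 7.** In Example 2, $\mathcal R(2p)=\{2p,\ p+q+r,\ 2q\}$ and $\mathcal F=\emptyset$. For $n\ge3$,
$$\mathcal R(np)=\{(n-i)p+iq+jr\mid 0\le i\le n,\ j\ge0,\ j\equiv i \bmod 2\}$$
and $\mathcal F=\{2r\}$. All these initial markings are live. So, unlike in $\mathsf\Pi^3$-nets, boundedness depends on the choice of a live marking.

## 4 Quantitative analysis

In this section $(\mathcal N,\lambda)$ is a product-form net.

### 4.1 Ergodicity analysis

The criterion for ergodicity has the same shape as that of [3] and follows quickly from Proposition 6. The non-ergodic cases are separated by a dimension, as in Pólya's theorem on random walks.

**Theorem 8.** Let $k$ be the rank of $\{f\in\mathcal F\mid\mu^f=1\}$. The chain on $\mathcal R(m_0)$ is:

- ergodic if $\mu^f<1$ for all $f\in\mathcal F$;
- null recurrent if $\mu^f\le1$ for all $f\in\mathcal F$ and $k\in\{1,2\}$;
- transient in all other cases.

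### 4.2 Computing the steady-state distribution

For live open $\mathsf\Pi^3$-nets, $Z$ is a rational function of $\mu$ with an explicit denominator [3]. This holds in general, and the numerator is explicit too. Let $B$ bound the entries of the minimal elements of $\mathcal R$, and let $L=\sum_{f\in\mathcal F}\|f\|$.

**Theorem 9.** If the chain on $\mathcal R$ is ergodic, then
$$Z=\frac{\sum_m c(m)\,\mu^m}{\prod_{f\in\mathcal F}(1-\mu^f)},\qquad c(m)=\sum_{J\subseteq\mathcal F}(-1)^{|J|}\,\mathbf 1_{\mathcal R}\Bigl(m-\sum_{f\in J}f\Bigr),$$
where $m$ ranges over the markings whose entries are at most $B+(B+L)L$.

**Corollary 10.** Given a product-form net with rational rates and an initial marking, one can decide in exponential space whether it is ergodic, null recurrent or transient. If it is ergodic, the steady-state probability of a given marking is rational. It can be computed exactly (on a write-only tape), and compared with a given rational, in exponential space.

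**Example 11.** Start the net of Example 2 from $3p$. It is ergodic if $\lambda_1\lambda_3<\lambda_2^2$, as noted in [21]. It is null recurrent in the case of equality, and transient otherwise. In the ergodic case,
$$Z=\frac{\mu_p^3+\mu_p^2\mu_q\mu_r+\mu_p\mu_q^2+\mu_q^3\mu_r}{1-\mu_r^2}.$$

### 4.3 Reaching the steady state

We now assume that the chain on $\mathcal R$ is ergodic and that $|\mathcal R|\ge2$. Let $\Pi$ map a function to its mean under $\pi$. The *relaxation time* and the *variance of the marking* are
$$\tau=\inf\{s\mid\|H_s-\Pi\|_{L^2(\pi)\to L^2(\pi)}\le1/e\},\qquad V=\sum_{p\in P}\operatorname{Var}_\pi\bigl(m(p)\bigr).$$
The first is a dynamic quantity, whereas the second depends only on the steady state.

**Theorem 12 (Main theorem).** For every net $\mathcal N$ and every $\kappa\ge1$, there is a constant $C$ with the following property. Let $(\mathcal N,\lambda)$ be a product-form net with rates in $[1/\kappa,\kappa]$. Let $m_0$ be any marking such that the chain on $\mathcal R(m_0)$ is ergodic and has at least two states. Then $V$ is finite and
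$$V/C\le\tau\le CV .$$
Moreover, $\|H_s-\Pi\|_{L^2(\pi)\to L^2(\pi)}\le e^{-s/(CV)}$ for all $s\ge0$.

*Proof (sketch).* By Theorem 5, $\pi$ is a bounded distortion of a log-concave density on a thickened convex hull of $\mathcal R$. Nearby markings are joined by short firing sequences, so $\mathcal E$ controls the gradient of an interpolated function. The inequality of Kannan, Lovász and Simonovits [16, 2] for log-concave densities then gives the upper bound. The lower bound follows from Lemma 3, applied to the number of tokens in one place. ∎

**Example 13.** Start the net of Example 2 from $np$ with $n\ge3$, and take rates in $[1/\kappa,\kappa]$ with $\lambda_1\lambda_3<\lambda_2^2$. In the notation of Example 7, $\pi$ is proportional to $(\lambda_1/\lambda_3)^{i/2}\mu_r^j$. Up to factors depending only on $\kappa$, the relaxation time is therefore
$$\min\bigl\{n^2,\ (\lambda_1-\lambda_3)^{-2}\bigr\}+(\lambda_2^2-\lambda_1\lambda_3)^{-2}.$$

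A net that starts in an unlikely marking needs additional time. Define the *depth* and the *mixing time* of $m\in\mathcal R$ by
$$\Delta(m)=\log\frac{\max_{\mathcal R}\pi}{\pi(m)},\qquad t_{\rm mix}(m)=\inf\{s\mid\|H_s(m,\cdot)-\pi\|_{\rm TV}\le1/4\}.$$
Call the rates *generic* if $\mu^w\ne1$ for every non-zero move $w$.

**Theorem 14.** For every product-form net $(\mathcal N,\lambda)$ there is a constant $C$ such that the following holds for every $m_0$ whose chain is ergodic and has at least two states.

1. $\Delta(m_0)/C-C\le t_{\rm mix}(m_0)\le C\,(\Delta(m_0)+V)$.
2. If $\mathcal R$ is finite, then $\max_{\mathcal R}t_{\rm mix}$ is within a factor $C$ of $V+\max_{\mathcal R}\Delta$.
3. $\Delta(m_0)\le C(1+\|m_0\|)$ and $V\le C(1+\|m_0\|)^2$. Hence $t_{\rm mix}(m_0)=O\bigl((1+\|m_0\|)^2\bigr)$.
4. If the rates are generic, then $V\le C$. Hence $\tau=O(1)$ and $t_{\rm mix}(m_0)=O(1+\|m_0\|)$.

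For a $\mathsf\Pi^2$-net, the rates are generic outside a proper algebraic subset of $\mathbb R_{>0}^T$.

Both orders of magnitude are attained by the net $p\rightleftarrows q$, with equal and unequal rates respectively. In the proof, the moves act as a test set in the sense of integer programming [12]: a marking that no move improves is nearly the most likely one. The net climbs to these markings at constant speed and then diffuses among them.

## 5 Limits of the analysis

The space bound of Corollary 10 cannot be improved in order of complexity.

**Proposition 15.** Ergodicity and recurrence of marked $\mathsf\Pi^2$-nets with rational rates are EXPSPACE-complete.

Decidability itself stops at deficiency zero. Stability was known to be undecidable for random walks that can test coordinates for zero [10]. A related property, decisiveness, is undecidable for Petri nets with polynomial weights [9]. Neither mechanism is available here.

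**Theorem 16.** Consider marked nets with constant rational rates that are obtained from a $\mathsf\Pi^2$-net by adding one transition and its reverse. These nets are weakly reversible and have deficiency at most one.

1. No algorithm halts on all such nets, accepts the ergodic ones and rejects the transient ones.
2. It is undecidable whether the steady-state probability of a given marking exceeds a given rational, even if the net is known to be ergodic.

The construction gives each configuration of a counter machine a sign. A faulty zero test is taken at the same rate with and without a change of sign, so its contributions cancel. The same cancellation appears in physics as Aharonov–Bohm caging [26].

Giving the two added transitions a private place restores deficiency zero in our construction. So deleting one place, the operation that opens a $\mathsf\Pi^3$-net in [3], leads to undecidability when it is applied to $\mathsf\Pi^2$-nets.

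## 6 Conclusion

The reachability sets of a product-form net are hard to compute, but they are convex at large scale. As a consequence, the steady state determines the time needed to reach it, up to a factor that does not depend on the initial marking. We have also classified the long-run behaviour of all such nets and shown that this classification becomes undecidable at deficiency one.

It remains to estimate the constant of Theorem 12. In particular, we would like to know for which $\mathsf\Pi^3$-nets it is polynomial in the size of the net.

## References

1. D. F. Anderson, D. Cappelletti, W.-T. L. Fan, J. Kim. A new path method for exponential ergodicity of Markov processes on $\mathbb Z^d$, with applications to stochastic reaction networks. arXiv:2309.06970.
2. S. G. Bobkov. Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.* 27, 1999.
3. P. Bouyer, S. Haddad, V. Jugé. Unbounded product-form Petri nets. *CONCUR* 2017. arXiv:1708.05847.
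4. P. Diaconis, L. Saloff-Coste. Nash inequalities for finite Markov chains. *J. Theoret. Probab.* 9, 1996.
5. P. Diaconis, B. Sturmfels. Algebraic algorithms for sampling from conditional distributions. *Ann. Statist.* 26, 1998.
6. S. Eilenberg, M.-P. Schützenberger. Rational sets in commutative monoids. *J. Algebra* 13, 1969.
7. W.-T. L. Fan, J. Kim, C. Yuan. Boundary-induced slow mixing for Markov chains and its application to stochastic reaction networks. arXiv:2407.12166.
8. G. Fayolle, V. A. Malyshev, M. V. Menshikov, A. F. Sidorenko. Lyapounov functions for Jackson networks. *Math. Oper. Res.* 18, 1993.
9. A. Finkel, S. Haddad, L. Ye. About decisiveness of dynamic probabilistic models. *CONCUR* 2023.
10. D. Gamarnik. On deciding stability of constrained homogeneous random walks and queueing systems. *Math. Oper. Res.* 27, 2002.
11. W. J. Gordon, G. F. Newell. Closed queuing systems with exponential servers. *Oper. Res.* 15, 1967.
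12. J. E. Graver. On the foundations of linear and integer linear programming I. *Math. Programming* 9, 1975.
13. S. Haddad, J. Mairesse, H.-T. Nguyen. Synthesis and analysis of product-form Petri nets. *Fund. Inform.* 122, 2013.
14. S. Haddad, P. Moreaux, M. Sereno, M. Silva. Product-form and stochastic Petri nets: a structural approach. *Perform. Eval.* 59, 2005.
15. J. R. Jackson. Jobshop-like queueing systems. *Management Sci.* 10, 1963.
16. R. Kannan, L. Lovász, M. Simonovits. Isoperimetric problems for convex bodies and a localization lemma. *Discrete Comput. Geom.* 13, 1995.
17. F. P. Kelly. *Reversibility and Stochastic Networks*. Wiley, 1979.
18. M. Kim, J. Kim. A path method for non-exponential ergodicity of Markov chains and its application for chemical reaction systems. arXiv:2402.05343.
19. U. Koppenhagen, E. W. Mayr. Optimal algorithms for the coverability, the subword, the containment, and the equivalence problems for commutative semigroups. *Inform. Comput.* 158, 2000.
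20. J. Leroux. Distance between mutually reachable Petri net configurations. *FSTTCS* 2019.
21. J. Mairesse, H.-T. Nguyen. Deficiency zero Petri nets and product form. *Fund. Inform.* 105, 2010.
22. P. Mathieu. Carne–Varopoulos bounds for centered random walks. *Ann. Probab.* 34, 2006.
23. E. W. Mayr, A. R. Meyer. The complexity of the word problems for commutative semigroups and polynomial ideals. *Adv. Math.* 46, 1982.
24. B. Morris. Spectral gap for the zero range process with constant rate. *Ann. Probab.* 34, 2006.
25. E. L. Post. Recursive unsolvability of a problem of Thue. *J. Symbolic Logic* 12, 1947.
26. J. Vidal, R. Mosseri, B. Douçot. Aharonov–Bohm cages in two-dimensional structures. *Phys. Rev. Lett.* 81, 1998.
27. B. Virág. Random walks on finite convex sets of lattice points. *J. Theoret. Probab.* 11, 1998.
28. H. Vollmer. *Introduction to Circuit Complexity*. Springer, 1999.
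29. T. Windisch. Rapid mixing and Markov bases. *SIAM J. Discrete Math.* 30, 2016.

# Appendix

The letter $C$ denotes a constant that may change from line to line.

## A Proofs of Section 2

**Proof of Lemma 3.** (1) On each component of the bag graph, equation (1) says that $(\mu^b)_b$ is a stationary vector of the finite irreducible chain with rates $\lambda$. The number $\mu^{W(t)}$ is a ratio of two coordinates of this vector, so it is a rational function of $\lambda$.

Equation (1) at the bag $W^+(t)$ gives $\mu^{W(t)}\ge1/(\kappa^2|T|)$. Each $t$ lies on a cycle of length at most $|T|$, along which these numbers multiply to $1$. Hence $|W(t)\cdot\log\mu|$ is bounded in terms of $|T|$ and $\kappa$. Replace $\log\mu$ by its orthogonal projection onto the span of the effects. This preserves (1), multiplies $v$ by a constant on each reachability set, and bounds $\|\log\mu\|$.

(2) The identity follows by expanding the squares in $\mathcal E(g)$ and using $vQ=0$.

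For the inequality, write the circulation $\varphi_t=\lambda(t)\mu^{W^-(t)}$ as a positive combination $\sum_\gamma\varphi_\gamma\gamma$ of simple cycles $\gamma=(b_0,\dots,b_\ell=b_0)$, with $\ell\le|T|$. The firings of $t$ are the pairs $(x+W^-(t),\,x+W^+(t))$ with $x\in\mathbb N^P$, and $v(x+W^-(t))\lambda(t)=\mu^x\varphi_t$. Put $\nabla_ig=g(x+b_{i+1})-g(x+b_i)$. Then
$$\langle f,Qg\rangle=\sum_\gamma\ \sum_{x:\,x+b_0\in\mathcal R}\varphi_\gamma\,\mu^x\sum_{i<\ell}f(x+b_i)\,\nabla_ig ,$$
and $2\mathcal E(g)$ is the same sum with innermost term $(\nabla_ig)^2$.

Since $\sum_i\nabla_ig=0$, we may replace $f(x+b_i)$ by $f(x+b_i)-f(x+b_0)$. The inner sum is then bounded in absolute value by
$$\sum_i|\nabla_if|\,\sum_i|\nabla_ig|\le|T|\Bigl(\sum_i(\nabla_if)^2\Bigr)^{1/2}\Bigl(\sum_i(\nabla_ig)^2\Bigr)^{1/2}.$$
The Cauchy–Schwarz inequality concludes. ∎

## B Proofs of Section 3

**Proof of Lemma 4.** By [6], the relation $\sim$ is a finite union of sets $(a,a')+\sum_i\mathbb N\,(u_i,u_i')$. Let $\mathcal U$ collect all the pairs $(u_i,u_i')$.

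In one such set, $a\sim a'$ and $a+u_i\sim a'+u_i'$. The first relation also gives $a'+u_i'\sim a+u_i'$. Therefore
$$a+u_i\sim a+u_i'.$$
Fix firing sequences for the finitely many relations $a\sim a'$ and $a+u_i\sim a+u_i'$. They remain enabled when tokens are added.

Now decompose $(m,m')$ in one of the sets, omitting the indices with $n_i=0$. We have
$$m+\sum_ij_i(u_i'-u_i)=a+\sum_i(n_i-j_i)u_i+\sum_ij_iu_i' .$$
If $j_i<n_i$, this marking covers $a+u_i$, and the corresponding sequence raises $j_i$ by one. If all $j_i=n_i$, the sequence from $a$ to $a'$ leads to $m'$. ∎

**Proof of Theorem 5.** Apply Lemma 4 and put $w_i=u_i'-u_i$. For $\alpha\in[0,1]$, the marking $z(\alpha)=m+\sum_i\lfloor\alpha n_i\rfloor w_i$ lies in $\mathcal R$. Since $m'-m=a'-a+\sum_in_iw_i$,
$$z(\alpha)-\bigl(m+\alpha(m'-m)\bigr)=-\alpha(a'-a)-\sum_i\bigl(\alpha n_i-\lfloor\alpha n_i\rfloor\bigr)w_i .$$
The right-hand side is bounded by a constant $K_0$ that depends only on the net.

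Let $\alpha$ grow from $0$ to $1$, raising the coefficients one at a time, and finally pass to $m'$. This gives a firing sequence that stays within bounded distance of $[m,m']$. Erase its loops. Its length is then at most the number of lattice points near the segment, which is $O(\|m-m'\|)$ when $m\ne m'$. This proves (1).

For (2), we show by induction that a convex combination of $j+1$ elements of $\mathcal R$ is within distance $jK_0$ of $\mathcal R$. Write it as $(1-\alpha)y+\alpha m$, where $m\in\mathcal R$ and $y$ combines $j$ elements. Replace $y$ by an element of $\mathcal R$ within distance $(j-1)K_0$, and apply the estimate above. By Carathéodory's theorem, $j\le d$ suffices. ∎

**Proof of Proposition 6.** (1) If $m\in\mathcal R$ and $f\in\mathcal M$, then $m+f\sim m_0+f\sim m_0$. If $m,m+f\in\mathcal R$ with $f\ge0$, then $m_0+f\sim m+f\sim m_0$.

(2) Apply (1) to the markings $m_0+f$ and $m_0+g$.

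(3) By Dickson's lemma, $\mathcal R$ has finitely many minimal elements. By (1), $m=a+g$ with $a$ minimal and $g\in\mathcal M$. If $g\ne0$, choose $f\in\mathcal F$ whose support is contained in that of $g$. Let $i/j$ be the minimum of $g(p)/f(p)$ over the support of $f$. By (2), $jg-if$ is a period, and its support is smaller than that of $g$. Conclude by induction on the support. ∎

## C Proofs of Section 4

We choose $\mu$ as in Lemma 3. Then $\mu^x$ changes by a bounded factor when $x$ changes by a bounded amount. The following estimate is used throughout.

**Lemma 17.** For every $r$ there is a constant $C_r$, depending only on $\mathcal N$, $\kappa$ and $r$, such that
$$\sum_{m,m'\in\mathcal R,\ \|m-m'\|\le r}v(m)\bigl(g(m)-g(m')\bigr)^2\le C_r\,\mathcal E(g).$$

*Proof.* Join each pair by a sequence of at most $Kr$ firings, using Theorem 5, and apply Cauchy–Schwarz along it. Each of these firings has rate at least $1/\kappa$ and starts from a marking of weight at least $v(m)/C$. A given firing serves a bounded number of pairs. ∎

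### C.1 Ergodicity analysis

**Proof of Theorem 8.** Here constants may also depend on $m_0$. By Proposition 6, there is a finite set $Y\subseteq\mathbb N^P$ such that every $m\in\mathcal R$ can be written
$$m=y+\sum_{f\in\mathcal F}n_ff,\qquad y\in Y,\ n_f\in\mathbb N.\tag{2}$$
If all $\mu^f<1$, then $Z<\infty$, and the marking has finite moments of all orders under $\pi$. If a non-zero period has $\mu^f\ge1$, then the markings $m_0+jf$ give $Z=\infty$. This settles ergodicity.

For $\varepsilon>0$, let $u_\varepsilon=(\varepsilon-Q)^{-1}\mathbf 1_{m_0}\in L^2(v)$ and $\mathcal E_\varepsilon(g)=\varepsilon\langle g,g\rangle+\mathcal E(g)$. Then
$$\mathcal E_\varepsilon(u_\varepsilon)=v(m_0)\,u_\varepsilon(m_0),\qquad u_\varepsilon(m_0)=\int_0^\infty e^{-\varepsilon s}H_s(m_0,m_0)\,ds .$$
The chain is recurrent exactly when $u_\varepsilon(m_0)\to\infty$ as $\varepsilon\to0$.

*Recurrence.* Suppose that all $\mu^f\le1$ and $k\le2$. In (2), the terms with $\mu^f=1$ add up to an integer vector of norm at most $\|m\|$ in a fixed space of dimension $k$. The other terms contribute convergent geometric series. So the markings of norm at most $r$ have total weight $O(r^2)$, for $r\ge1$.

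Let $g_n(m)=\max\{0,\ 1-\log(1+\|m\|)/\log n\}$. A firing from $m$ changes $g_n$ by at most $C/((1+\|m\|)\log n)$, and does not change it if $\|m\|>n+C$. Summing over dyadic shells gives $\mathcal E(g_n)\le C/\log n$. By Lemma 3,
$$v(m_0)g_n(m_0)=\langle g_n,(\varepsilon-Q)u_\varepsilon\rangle\le C\,\mathcal E_\varepsilon(g_n)^{1/2}\,u_\varepsilon(m_0)^{1/2}.$$
Hence $\lim_{\varepsilon\to0}u_\varepsilon(m_0)\ge g_n(m_0)^2\log n/C$. Since $g_n(m_0)\to1$, this limit is infinite.

*Transience.* It suffices to prove that $g(m_0)^2\le C\mathcal E(g)$ for all $g\in L^2(v)$. Indeed, taking $g=u_\varepsilon$ then bounds $u_\varepsilon(m_0)$.

Suppose that $\mu^f>1$ for some $f\in\mathcal F$, and let $m_j=m_0+jf$. Then $g(m_j)\to0$, so
$$g(m_0)^2\le\sum_j\frac1{v(m_j)}\ \sum_jv(m_j)\bigl(g(m_j)-g(m_{j+1})\bigr)^2\le C\mathcal E(g)$$
by Lemma 17.

Suppose that $k\ge3$, and choose independent $f_1,f_2,f_3\in\mathcal F$ with $\mu^{f_i}=1$. The markings $m_0+\sum_in_if_i$ form a copy of $\mathbb N^3$ on which $v$ is constant and $g$ is square-summable. Simple random walk on $\mathbb N^3$ is transient. Hence $g(m_0)^2$ is at most $C$ times the sum of the squared differences of $g$ along the edges of this copy. Lemma 17 applies again. ∎

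### C.2 Computing the steady-state distribution

**Proof of Theorem 9.** Expanding the product gives
$$Z\prod_{f\in\mathcal F}(1-\mu^f)=\sum_{m\in\mathbb N^P}c(m)\mu^m .$$
If $m\notin\mathcal R$, then $c(m)=0$, because $\mathcal R+\mathcal M\subseteq\mathcal R$.

Let $m\in\mathcal R$ have an entry larger than $B+(B+L)L$. In the decomposition of Proposition 6(3), some $\alpha_f$ exceeds $B+L$. Hence $m(p)>B+L$ on the support of this $f$.

Take $J\subseteq\mathcal F\setminus\{f\}$ and put $x=m-\sum_{f'\in J}f'$. On the support of $f$ we have $x(p)\ge B+f(p)$. If $x\in\mathcal R$, write $x=a+g$ with $a$ minimal and $g\in\mathcal M$. Then $g\ge f$, so $g-f\in\mathcal M$ and $x-f\in\mathcal R$. Conversely, $x-f\in\mathcal R$ implies $x\in\mathcal R$. The terms of $c(m)$ indexed by $J$ and $J\cup\{f\}$ therefore cancel, and $c(m)=0$. ∎

**Proof of Corollary 10.** Let $n$ be the size of the input. The set $\mathcal R$ is a congruence class of the commutative semigroup presented by the relations $W^-(t)\equiv W^+(t)$. We use the following result of Koppenhagen and Mayr [19]: the minimal elements and the minimal non-zero periods of such a class have $2^{O(n)}$ bits each, and can be enumerated in space $2^{O(n)}$.

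Extreme periods are minimal, so $\mathcal F$ and $B$ can be computed and stored in exponential space. Membership in $\mathcal R$ of a vector with exponentially many bits can be decided in exponential space too. Indeed, one nondeterministically subtracts minimal periods until a minimal element is reached, and then applies Savitch's theorem.

The rationals $\mu^{W(t)}$ are computed by linear algebra, as in Lemma 3. For $x\in\mathcal F$, or $x=m-m_0$ with $m\in\mathcal R$ in the range of Theorem 9, solve $x=\sum_tj_tW(t)$ in integers. This takes exponential time, and $\mu^x=\prod_t(\mu^{W(t)})^{j_t}$.

Thus the numbers $\mu^f$ and $Z/\mu^{m_0}$, and the probability of a given marking, are described by arithmetic expressions of constant depth and doubly exponential length. Iterated addition, iterated multiplication and comparison of integers need only polylogarithmic space [28]. Keeping numerators and denominators separate, and recomputing bits on demand, we evaluate these expressions in exponential space. Finally, the rank $k$ is computed by Gaussian elimination. ∎

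### C.3 The relaxation time

From now on we normalise $v=\pi$ in $\langle\cdot,\cdot\rangle$ and in $\mathcal E$. We write $\|g\|_1$ and $\|g\|_2$ for the norms of $L^1(\pi)$ and $L^2(\pi)$. By Lemma 3,
$$\tfrac{d}{ds}\|H_sg\|_2^2=-2\mathcal E(H_sg),\tag{3}$$
and the same holds for the adjoint semigroup.

We use the following theorem [16, 2]. There is an absolute constant $c_0$ such that, for every log-concave probability density $\nu$ on $\mathbb R^d$, every $x_0\in\mathbb R^d$ and every Lipschitz function $G$,
$$\operatorname{Var}_\nu(G)\le c_0\int|x-x_0|^2\,d\nu\ \int|\nabla G|^2\,d\nu.\tag{4}$$

**Proof of Theorem 12.** Constants depend only on $\mathcal N$ and $\kappa$. The variance $V$ is finite by (2). Each $m\in\mathcal R$ has a successor of probability at least $\pi(m)/C$, so $\max\pi\le1-1/C$. Therefore
$$V=\tfrac12\sum_{m,m'}\pi(m)\pi(m')|m-m'|^2\ge1/C.\tag{5}$$

*Upper bound.* All balls in this part are Euclidean. Let $\Omega$ be the sum of the convex hull of $\mathcal R$ and the open unit ball. It is convex. By Theorem 5, it is covered by the balls $B(m,r)$, $m\in\mathcal R$, for a constant $r\ge1$. It also contains the disjoint balls $B(m,1/4)$.

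Hence $\int_\Omega\mu^x\,dx$ is within a factor $C$ of $Z$. Let $\nu$ be the probability density proportional to $\mu^x$ on $\Omega$. It is log-concave, and for $m\in\mathcal R$,
$$\nu\bigl(B(m,1/4)\bigr)\ge\pi(m)/C,\qquad\nu\bigl(B(m,2r)\bigr)\le C\pi(m).\tag{6}$$
Let $\bar m$ be the mean marking. The covering, (6) and (5) give $\int|x-\bar m|^2d\nu\le C(V+r^2)\le CV$.

Let $g$ be a finitely supported function on $\mathcal R$. Put $\psi_m(x)=\max\{0,\,2r-|x-m|\}$ and
$$G(x)=\frac{\sum_{m\in\mathcal R}\psi_m(x)g(m)}{\max\{r,\ \sum_{m\in\mathcal R}\psi_m(x)\}}.$$
This function is Lipschitz. On $\Omega$ we have $\sum_m\psi_m\ge r$, so $G(x)$ is a weighted average of boundedly many values of $g$.

Let $\omega(x)$ be the largest difference $|g(m)-g(m')|$ over $m,m'\in\mathcal R\cap B(x,2r)$. Then $|\nabla G|\le C\omega$ almost everywhere on $\Omega$, and $|G-g(m)|\le\omega$ on $B(m,1/4)$. By (6) and Lemma 17,
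$$\int\omega^2\,d\nu\le C\sum_{|m-m'|\le4r}\pi(m)\bigl(g(m)-g(m')\bigr)^2\le C\mathcal E(g).$$
Let $\bar G$ be the mean of $G$ under $\nu$. Using (6), then (4) and (5),
$$\operatorname{Var}_\pi(g)\le C\sum_{m}\int_{B(m,1/4)}\bigl(g(m)-\bar G\bigr)^2d\nu\le C\operatorname{Var}_\nu(G)+C\int\omega^2d\nu\le CV\,\mathcal E(g).\tag{7}$$
By density, (7) holds on all of $L^2(\pi)$. With (3), it gives $\|H_s-\Pi\|\le e^{-s/(CV)}$, and so $\tau\le CV$.

*Lower bound.* Choose a place $p$ of largest variance, and let $g(m)=m(p)-\bar m(p)$. Then $\|g\|_2^2\ge V/d$ and $\mathcal E(g)\le C$. By (3), $\int_0^\infty\mathcal E(H_ug)\,du\le\|g\|_2^2/2$. Lemma 3 and Cauchy–Schwarz give
$$\|g\|_2^2-\langle g,H_sg\rangle=-\int_0^s\langle g,QH_ug\rangle\,du\le C\int_0^s\mathcal E(H_ug)^{1/2}du\le C\sqrt s\,\|g\|_2 .$$
At $s=\tau$, the left-hand side is at least $(1-1/e)\|g\|_2^2$. Hence $\tau\ge V/C$. ∎

### C.4 The mixing time

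Constants now depend on $\mathcal N$ and $\lambda$, but still not on $m_0$. Choose $\eta>0$ such that $|\log\mu^w|\ge\eta$ for every move $w$ with $\mu^w\ne1$.

A marking $m\in\mathcal R$ is *improvable* if $m+w\in\mathcal R$ for some move $w$ with $\mu^w>1$. Let $A$ be the set of markings of $\mathcal R$ that are not improvable, and let $D=1+\operatorname{diam}A$. Let $m^*$ maximise $\pi$. Note that $m^*\in A$.

**Lemma 18.**

1. $\Delta\le C$ on $A$. In particular, $A$ is finite.
2. For $g\in L^2(\pi)$, $\ \|g\|_2^2\le C\mathcal E(g)+C\sum_{m\in A}\pi(m)g(m)^2$.
3. $D^2/C\le V\le CD^2$.
4. For $g\in L^2(\pi)$ and $1\le r\le D$, $\ \|g\|_2^2\le Cr^2\mathcal E(g)+C(D/r)^{2d}\|g\|_1^2$.

*Proof.* (1) Apply Lemma 4 to $(m,m^*)$ with $m\in A$, and put $w_i=u_i'-u_i$. Each $m+w_i$ lies in $\mathcal R$, so $\mu^{w_i}\le1$. Therefore
$$1\le\frac{\pi(m^*)}{\pi(m)}=\mu^{a'-a}\prod_i(\mu^{w_i})^{n_i}\le C.\tag{8}$$

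(2) For each $m\notin A$, choose an improvement $\rho(m)=m+w$. Define $Sg(m)=g(\rho(m))$ for $m\notin A$, and $Sg(m)=0$ for $m\in A$.

If $\rho^j(m)=x$, then $\pi(m)\le e^{-\eta j}\pi(x)$ and $\|m-x\|\le Cj$. A given $x$ thus has at most $C(1+j)^d$ preimages under $\rho^j$, and
$$\|S^jg\|_2^2\le C(1+j)^de^{-\eta j}\|g\|_2^2 .$$
It follows that $g=\sum_{j\ge0}S^j(g-Sg)$ and $\|g\|_2\le C\|g-Sg\|_2$. By Lemma 17, $\|g-Sg\|_2^2\le C\mathcal E(g)+\sum_{m\in A}\pi(m)g(m)^2$.

(3) Applying (2) to $g(m)=|m-m^*|$ gives $V\le CD^2$.

Conversely, take $x_0,x_1\in A$ at distance $D-1$. For $y\in\mathcal R$ and $i\in\{0,1\}$, Theorem 5 provides $z_i(y)\in\mathcal R$ within distance $K$ of $(y+x_i)/2$. By (1),
$$\pi(z_i(y))\ge\sqrt{\pi(y)\pi(x_i)}/C\ge\pi(y)/C .$$
Each map $z_i$ is at most $C$-to-one, so $\sum_y\pi(y)|z_i(y)-\bar m|^2\le CV$. On the other hand, $\|z_0(y)-z_1(y)\|\ge(D-1)/2-2K$ for all $y$. Together with (5), this gives $D^2\le CV$.

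(4) We contract $A$ towards each of its points, as is usual for convex domains. Let $\varepsilon=r/(2D)\le1/2$ and $n=\lceil r\rceil$. For $x,y\in A$ and $0\le j\le n$, choose $z_j=z_j(x,y)\in\mathcal R$ within distance $K$ of $x+(j\varepsilon/n)(y-x)$, with $z_0=x$. Consecutive $z_j$ are at bounded distance. By (1), each $z_j$ has probability at least $\pi(m^*)/C$. For $x\in A$,
$$g(x)^2\le2\Bigl(\frac1{|A|}\sum_{y\in A}|g(z_n)|\Bigr)^2+\frac{2n}{|A|}\sum_{y\in A}\sum_{j<n}\bigl(g(z_j)-g(z_{j+1})\bigr)^2.\tag{9}$$

Applying (2) to the constant function gives
$$|A|\,\pi(m^*)\ge1/C.\tag{10}$$
For fixed $x$, the map $y\mapsto z_n$ is at most $C\varepsilon^{-d}$-to-one. By (10), the first term of (9) is therefore at most $C\varepsilon^{-2d}\|g\|_1^2$.

For fixed $y$ and $j$, the map $x\mapsto z_j$ is at most $C$-to-one, because $j\varepsilon/n\le1/2$. Moreover, $\pi(x)\le C\pi(z_j)$. By Lemma 17, the second term of (9), summed against $\pi(x)$ over $x\in A$, is at most $Cn^2\mathcal E(g)$. Insert these two bounds into (2). ∎

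**Proof of Theorem 14.** (1) For the upper bound we follow Nash's method, as in [4]. Let $h_s=H_s(m_0,\cdot)/\pi$ and $u(s)=\|h_s\|_2^2$. Then $\|h_s\|_1=1$ and $u'=-2\mathcal E(h_s)$. By (10), $u(0)=1/\pi(m_0)\le CD^de^{\Delta(m_0)}$.

Let $C_1\ge1$ be the constant of Lemma 18(4). For $1\le r\le D$, that lemma shows that
$$u\ge2C_1(D/r)^{2d}\quad\Longrightarrow\quad u'\le-u/(C_1r^2).$$
With $r=1$, the function $u$ falls below $2C_1D^{2d}$ within time $C(1+\Delta(m_0))$. Now take $r=2^j\le D$ for $j=1,2,\dots$ in turn. Passing from the threshold for $r/2$ to the threshold for $r$ takes time at most $C4^j$. After a further total time $CD^2$, we thus have $u\le C$.

By (7), a further time $CV$ brings $\|h_s-1\|_2$ below $1/2$. The total variation distance is then at most $1/4$. By Lemma 18(3) and (5), the whole time is at most $C(\Delta(m_0)+V)$.

For the lower bound, Lemma 18(1) and (2) give $\|\Delta\|_2\le C$. So $\pi(\Delta>C_2)\le1/4$ for some constant $C_2$. At time $t_{\rm mix}(m_0)$, the chain therefore has depth at most $C_2$ with probability at least $1/2$. Firings occur at a bounded rate, and each changes $\Delta$ by a bounded amount. Hence $(\Delta(m_0)-C_2)/2\le C\,t_{\rm mix}(m_0)$.

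(2) Let $s=\max_{\mathcal R}t_{\rm mix}$. The operator $H_s-\Pi$ has norm at most $1/2$ on $L^\infty$. So $H_{4s}-\Pi=(H_s-\Pi)^4$ has norm at most $1/16$ on $L^\infty$. Its norm on $L^1(\pi)$ is at most $2$. By interpolation, its norm on $L^2(\pi)$ is at most $8^{-1/2}<1/e$. Hence $4s\ge\tau\ge V/C$. Combine this with (5) and with part (1), applied to every marking of $\mathcal R$.

(3) Apply Lemma 4 to $(m,m_0)$ with $m\in A$. Suppose that $u_i\ne0$ and $u_i'=0$ for some $i$. Then $m-u_i\in\mathcal R$, so $u_i$ is a non-zero period, and $\mu^{u_i}<1$ by ergodicity. The move $-u_i$ would then improve $m$, a contradiction.

So $u_i\ne0$ implies $u_i'\ne0$, and hence $n_i\le\|m_0\|$. Thus $\|m\|\le C(1+\|m_0\|)$ on $A$. This bounds both $D$ and $\Delta(m_0)=(m^*-m_0)\cdot\log\mu$ by $C(1+\|m_0\|)$. Lemma 18(3) then bounds $V$.

(4) For generic rates, each non-zero $w_i$ in (8) satisfies $\mu^{w_i}\le e^{-\eta}$. The left inequality of (8) then bounds the corresponding $n_i$ by a constant. So $\|m-m^*\|\le C$ on $A$, and $V\le CD^2\le C$.

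Finally, let $\mathcal N$ be a $\mathsf\Pi^2$-net and $w$ a non-zero move. By Lemma 3, $\mu^w$ is a rational function of the rates. Every $\mu$ arises from some rates: take $\lambda(t)=\varphi_t\,\mu^{-W^-(t)}$ for a positive circulation $\varphi$. So this function is not identically $1$. There are only finitely many moves, which proves the last claim. ∎

## D Proofs of Section 5

### D.1 Counter systems

A *counter system* has finitely many states, counters and edges. Each counter $j$ has a rational weight $\mu_j>0$. A configuration is a pair $(\sigma,x)$ of a state and a vector of natural counter values. An edge goes from a state $\sigma$ to a state $\sigma'\ne\sigma$ and is of one of two kinds.

- A *test* with guard $\gamma$ links $(\sigma,x)$ and $(\sigma',x)$ whenever $x\ge\gamma$. It has rate $1/4$ in both directions.
- An *increment* of $j$ links $(\sigma,x)$ and $(\sigma',x+\mathbf 1_j)$. It has rate $\mu_j/(5\mu_j+1)$ forwards and $1/(5\mu_j+1)$ backwards.

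Rates of parallel edges add up. The resulting chain is reversible with respect to $\mu^x$. A *symmetry* is a permutation of the states that preserves the edges, with tests regarded as undirected.

**Lemma 19.** From a counter system one can compute in polynomial time a $\mathsf\Pi^2$-net with rational rates, and an injective encoding $c\mapsto\langle c\rangle$ of configurations by markings, such that the following holds.

1. Started in $\langle c\rangle$ and watched only while its marking encodes a configuration, the net is the chain of the system started in $c$.
2. Adding a transition and its reverse between the bags $\langle\sigma,0\rangle$ and $\langle\sigma',0\rangle$ adds to the watched chain the jumps between $(\sigma,x)$ and $(\sigma',x)$, for all $x$, with the same rates.
3. With or without this addition, the net is ergodic, null recurrent or transient exactly when the watched chain is. If the latter has steady-state distribution $\pi$, then $\langle c\rangle$ has probability $\pi(c)/\sum_{c'}\pi(c')(1+\beta(c'))$. Here $\beta$ is bounded, does not depend on the addition, and is invariant under symmetries.

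*Proof.* The *letters* are the states, the edges, and a symbol $\delta_j$ for each counter. Replace each edge $e$ from $\sigma$ to $\sigma'$ by a path of sets of letters. For a test, the path is
$$\{\sigma\},\ \{\sigma,e\},\ \{e\},\ \{e,\sigma'\},\ \{\sigma'\}.$$
For an increment of $j$, it is
$$\{\sigma\},\ \{\sigma,e\},\ \{\sigma,e,\delta_j\},\ \{e,\delta_j\},\ \{e,\delta_j,\sigma'\},\ \{e,\sigma'\},\ \{\sigma'\}.$$
These sets, together with all singletons $\{\sigma\}$, are the *controls*. The step from $\{e,\delta_j,\sigma'\}$ to $\{e,\sigma'\}$ has *type* $j$ and is oriented in this direction. Every other step links two sets $u$ and $u\cup\{\ell\}$. It has type $\ell$ and is oriented towards the larger set.

The places are the letters, the controls and the counters. For a control $u$, let $[u]$ be the marking with one token on each letter of $u$, and with $|u\,\triangle\,u'|$ tokens on each control $u'$. Put $\langle\sigma,x\rangle=[\{\sigma\}]+x$.

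Along an oriented step from $u$ to $u'$, the difference $[u']-[u]$ depends only on the type. For each type, create a transition. Its input bag is the componentwise minimum of $[u]$ over the sources of the steps of this type, and its output bag is the minimum over their targets. If the type is a test, add its guard to both bags. If the type is a counter $j$, add one token of $j$ to the output bag. Also add all reverse transitions. All rates are $1$, except that the reverse of type $j$ has rate $1/\mu_j$.

If $u$ is not a source for a given type, then the input bag of that type has a token on the place $u$, whereas $[u]$ has none. The same holds for targets and output bags. So from $[u]+x$ the net performs exactly the steps incident to $u$ that the guards and counter values allow. For the same reason, the bag $[\{\sigma\}]$ is covered only at the control $\{\sigma\}$, which gives (2).

Restricted to letters and counters, the effect of type $\ell$ is $\ell$, and the effect of type $j$ is $j-\delta_j$. These vectors are linearly independent. So the rank of $W$ is the number of types. This number is at least the number of bags minus the number of components, and the deficiency is zero.

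The net is reversible with respect to the weight $\mu^x$. The path of a test consists of four conductances $\mu^x$. The path of an increment consists of five conductances $\mu^x$ and one conductance $\mu^x\mu_j$. The series law gives the rates required in (1). An increment entered backwards with $x_j=0$ is a dead end, and contributes no jump.

Excursions outside the encoded markings start at a bounded rate and stay inside one path. So they have bounded mean duration. Let $\beta(c)$ be the mean excursion time generated per unit of time spent in $\langle c\rangle$. This gives (3). ∎

**Proof of Proposition 15.** The upper bound is Corollary 10. For hardness we reduce from coverability in commutative semigroups, which is EXPSPACE-hard for words written in unary [23, 19].

Take one counter of weight $1/2$ per letter, and a central state. For each relation $b\equiv b'$, add a cycle of fresh states through the central state. It removes the letters of $b$, using increments taken backwards, and then adds those of $b'$. Add also a path from the central state to a final state, which removes the letters of the target word. Pad with unguarded tests where necessary. Start in the central state with the source word. The final state is reachable exactly when the target is coverable.

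At the final state, attach a cycle that increments a fresh counter of weight $2$, and apply Lemma 19. If the final state is unreachable, the total weight is finite and the net is ergodic. Otherwise there is a period of weight $2$, and the net is transient by Theorem 8. ∎

### D.2 Undecidability at deficiency one

Fix a deterministic two-counter machine with initial state $\mathsf{in}$ and halting states $\mathsf{acc}$ and $\mathsf{rej}$. Its instructions are increments, decrements and zero tests, each between two distinct states. We assume that it empties its counters when it starts and before it halts. No algorithm halts on all such machines and separates the accepting ones from the rejecting ones.

Call two configurations *connected* if they are joined by steps of the machine, taken in either direction. By determinism, this happens exactly when their runs meet, as in Post's argument [25]. All configurations $(\mathsf{in},x)$ are connected to each other. They are connected to a halting configuration exactly when the machine halts in it.

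We build a counter system with two counters of weight $1/2$ and two states $\sigma^+,\sigma^-$ for each state $\sigma$ of the machine. Its edges are as follows, where $\epsilon$ ranges over both signs.

- An increment from $\sigma$ to $\sigma'$ gives increments from $\sigma^\epsilon$ to $\sigma'^\epsilon$.
- A decrement from $\sigma$ to $\sigma'$ gives increments from $\sigma'^\epsilon$ to $\sigma^\epsilon$.
- A zero test of $j$ from $\sigma$ to $\sigma'$ gives unguarded tests between $\sigma^\epsilon$ and $\sigma'^\epsilon$. It also gives tests with guard $\mathbf 1_j$ between $\sigma^\epsilon$ and $\sigma'^{-\epsilon}$.
- Each state $\sigma$ gives an unguarded test between $\sigma^+$ and $\sigma^-$.

By Lemma 19(2), we add jumps from $\mathsf{in}^-$ to $\mathsf{in}^+$ at rate $2$, and back at rate $1$. Call the resulting chain, started in $(\mathsf{in}^+,0)$, the *signed chain*. We write $c^\pm$ for the two copies of a machine configuration $c$.

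Forgetting the sign yields a Markov chain, which is unaffected by any jump that only flips the sign. This *unsigned chain* is reversible with respect to the summable weight $2^{-\|x\|}$. Hence it is ergodic, and so is the signed chain. This remains true if we add further sign flips at a bounded rate, the same in both directions.

**Lemma 20.** Let $\pi$ be the steady-state distribution of the signed chain, with or without such further flips, and let $\xi(c)=\pi(c^+)-\pi(c^-)$. Then $\xi(c)>0$ if $c$ is connected to $(\mathsf{in},0)$, and $\xi(c)=0$ otherwise.

*Proof.* For $c\ne c'$, put
$$M(c,c')=Q(c^+,c'^+)-Q(c^+,c'^-).$$
A zero test of $j$ contributes $\frac14(1-\mathbf 1_{x_j\ge1})$ to this difference. So $M\ge0$, and $M(c,c')>0$ exactly when the machine has a step between $c$ and $c'$, in one direction or the other.

Let $r(c)$ be the total jump rate of the unsigned chain at $c$. It is bounded, and $r(c)\ge\sum_{c'}M(c,c')$. Let $f(c)=Q(c^+,c^-)\ge1/4$. Subtracting the balance equations at $c^+$ and $c^-$ gives
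$$\bigl(r(c)+2f(c)\bigr)\,\xi(c)=y(c)+\sum_{c'\ne c}\xi(c')M(c',c),$$
where $y(c)=2\pi(c^-)$ if $c$ has state $\mathsf{in}$, and $y(c)=0$ otherwise.

The matrix $\widetilde M(c',c)=M(c',c)/(r(c')+2f(c'))$ is non-negative, and its row sums are bounded by a constant smaller than $1$. Since $(r+2f)\xi$ is summable, it equals $\sum_{n\ge0}y\widetilde M^n$. This vector is positive exactly on the configurations connected to some $(\mathsf{in},x)$. ∎

**Proof of Theorem 16.** Adding a transition and its reverse adds one undirected edge to the bag graph. So it preserves weak reversibility and raises the deficiency by at most one.

*Part (2).* Apply Lemma 19 to the signed chain. The resulting net is ergodic. Without the two added transitions it is an ergodic $\mathsf\Pi^2$-net, in which the two signs are equally likely. By Corollary 10, we can compute the probability $\theta$ of $\langle\mathsf{acc}^+,0\rangle$ in that net.

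The addition does not change the unsigned distribution, and $\beta(c^+)=\beta(c^-)$. So it does not change the denominator in Lemma 19(3). Hence the probability of $\langle\mathsf{acc}^+,0\rangle$ exceeds $\theta$ exactly when $\xi(\mathsf{acc},0)>0$. By Lemma 20, this means that the machine accepts.

*Part (1).* Add a counter $z$ of weight $1$, with one increment from $\mathsf{acc}^-$ to $\mathsf{acc}^+$ and one from $\mathsf{rej}^+$ to $\mathsf{rej}^-$. Call the rest of the configuration the *phase*.

While $z\ge1$, the phase evolves as the signed chain with further sign flips at rate $1/6$ in the halting states. Let $\pi$ be the steady-state distribution of this *free* phase chain. The mean drift of $z$ under $\pi$ is
$$\vartheta=\tfrac16\sum_x\bigl(\xi(\mathsf{rej},x)-\xi(\mathsf{acc},x)\bigr).$$
By Lemma 20, $\vartheta<0$ if the machine accepts, and $\vartheta>0$ if it rejects.

Suppose that the machine rejects. If $z$ is allowed to range over $\mathbb Z$, the ergodic theorem gives $z_s/s\to\vartheta>0$ almost surely. So there is an $n$ such that, from phase $(\mathsf{in}^+,0)$ with $z=n$, the counter never reaches $0$ with positive probability. This configuration is reachable: go to a rejecting configuration, raise $z$, and return. Hence the chain is transient.

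Suppose that the machine accepts, and assume that the chain is not ergodic. Let $\nu_s$ be its law averaged over the time interval $[0,s]$. Then $\nu_s$ tends to $0$ at every configuration. The unsigned phase is still the same ergodic chain, so the phase marginals of $\nu_s$ are tight. It follows that $\nu_s(z=0)\to0$.

Along a subsequence, the phase marginals converge in $\ell^1$ to a probability distribution $\pi'$. Apply Dynkin's formula to the indicator of a phase, divide by $s$, and pass to the limit. Since rates are bounded and $\nu_s(z=0)\to0$, this shows that $\pi'$ is invariant for the free phase chain. So $\pi'=\pi$.

The same formula, applied to $z$, gives $\mathbb E[z_s]/s\to\vartheta<0$ along the subsequence. This contradicts $z\ge0$. Hence the chain is ergodic.

By Lemma 19, the net is therefore ergodic when the machine accepts, and transient when it rejects. An algorithm as in the statement would separate accepting from rejecting machines, which is impossible. ∎
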